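# Which Gaussians belong to a Gaussian mixture ambiguity set?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a compact set $\mathbf A$ of means and covariances, let $\mathscr M(\mathbf A)$ be the set of all mixtures of Gaussians with parameters in $\mathbf A$. Lasserre and Weisser use it as an ambiguity set for distributionally robust polynomial chance-constraints. It may contain Gaussians whose parameters are not in $\mathbf A$, and we ask which ones. For *every* compact set $C\subset\mathbb R^r$ we construct a *convex polytope* $\mathbf A$, in a dimension depending only on $r$, such that
$$\mathcal N((\theta,0),I)\in\mathscr M(\mathbf A)\iff\theta\in C.$$
Rational polytopes produce exactly the effectively closed compact sets. The same holds for semi-algebraic sets with diagonal covariances in dimension $r+4$. Consequently it is undecidable whether a given Gaussian lies in the ambiguity set, both for one fixed rational polytope and for diagonal semi-algebraic sets in dimension 4. In contrast, if $\mathbf A$ is both convex and diagonal, no additional Gaussian appears.

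## 1. Introduction

**Motivation.** Let $\mathbf X$ be a nonempty compact set of decisions, $\omega\in\mathbb R^p$ a noise, $f(\mathbf x,\omega)$ a polynomial and $\varepsilon\in(0,1)$. If the law $\mu$ of $\omega$ is known, the chance-constraint defines the set
$$\mathbf X^\mu_\varepsilon:=\{\mathbf x\in\mathbf X:\ \mathrm{Prob}_\mu(f(\mathbf x,\omega)>0)>1-\varepsilon\}.$$
When $\mu$ is only known to be a mixture of laws $\mu_{\mathbf a}$, $\mathbf a\in\mathbf A$, Lasserre and Weisser [14] consider
$$\mathscr M(\mathbf A):=\Big\{\int_{\mathbf A}\mu_{\mathbf a}\,d\varphi(\mathbf a):\varphi\in\mathscr P(\mathbf A)\Big\},\qquad \mathbf X^*_\varepsilon:=\bigcap_{\mu\in\mathscr M(\mathbf A)}\mathbf X^\mu_\varepsilon ,$$
where $\mathscr P(\mathbf A)$ is the set of probability measures on $\mathbf A$. For a compact basic semi-algebraic $\mathbf A$ they approximate $\mathbf X^*_\varepsilon$ by a convergent hierarchy of semidefinite programs. Their main example is the Gaussian family $\mu_{\mathbf a}=\mathcal N(m,\Sigma)$, $\mathbf a=(m,\Sigma)$.

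Suppose that the true noise is Gaussian but its parameter has been left out of $\mathbf A$. Are the decisions in $\mathbf X^*_\varepsilon$ still safe? They are safe for every $f$ exactly when this Gaussian lies in $\mathscr M(\mathbf A)$ (Proposition 2.2). So we ask: *which Gaussians does $\mathscr M(\mathbf A)$ contain?*

**The uncertainty framework.** Call $\mu_{\mathbf a}$ a *hidden Gaussian* if $\mu_{\mathbf a}\in\mathscr M(\mathbf A)$ and $\mathbf a\notin\mathbf A$.

**Example 1.1** (Three sides of a box). Let $p=1$ and let $\mathbf A$ consist of the bottom and the two vertical sides of the mean–variance box $[-1,1]\times[\frac12,1]$. Then $\mathcal N(0,1)$ is hidden (Lemma 3.1).

**Example 1.2** (A convex set). Let $p=2$ and $\mathbf A=\{|m|\le1,\ \Sigma\succeq I,\ \operatorname{tr}\Sigma\le3\}$. Then $\mathcal N(0,2I)$ is hidden, by identity (7.2) below.

The closest earlier work concerns *uniqueness* of the mixing measure. Teicher showed that finite normal mixtures are identifiable and general ones are not [18, 19]. Bruni and Koch [4] proved identifiability for certain continuous mixtures. Recently Nguyen and Nguyen [16] gave conditions for it, and for its failure, on compact sets of locations and scales. Belkin and Sinha [2] showed that for mixtures with a fixed number of components, a fixed finite number of moments suffices. Đurašinović, Lasserre and Magron [6] approximate the distance from a given law to $\mathscr M(\mathbf A)$ by a semidefinite hierarchy.

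Our question concerns *existence* of a mixing measure, that is, whether this distance vanishes. We know of no earlier description of the possible answers, and of no earlier result on its decidability.

**Contribution.** For noise in $\mathbb R^p$ and $1\le r\le p$, put
$$\Theta_r(\mathbf A):=\{\theta\in\mathbb R^r:\ \mathcal N((\theta,0),I_p)\in\mathscr M(\mathbf A)\}.$$

(i) We determine all sets $\Theta_r(\mathbf A)$ with $\mathbf A$ compact semi-algebraic: they are all the compact subsets of $\mathbb R^r$. With rational data they are exactly the effectively closed ones. Each is obtained with diagonal covariances and $p=r+4$, and each is obtained from a convex polytope (Theorem 5.1).

(ii) Membership of a Gaussian in $\mathscr M(\mathbf A)$ is undecidable. So is the question whether two parameter sets give the same sets $\mathbf X^*_\varepsilon$ for all $f$. The order of the moments needed to exclude a Gaussian has no computable bound (Corollary 5.2).

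(iii) Every semi-algebraic Gaussian mixture ambiguity set is a section of one generated by a polytope (Theorem 4.2). On the other hand, convex diagonal sets, and the sets with separate mean and covariance bounds used in [14], have no hidden Gaussians (Proposition 2.3).

For instance, there is a rational polytope whose ambiguity set contains $\mathcal N(t\mathbf e_1,I)$ precisely when $t$ is in the middle-thirds Cantor set.

**Methodology.** We turn the decomposition of a Gaussian in $\mathbb R^4$ into the problem of covering a region by disjoint lines. We then arrange that such a cover exists exactly when a counter machine accepts no approximation of $\theta$. Finally we replace polynomial constraints on the parameters by linear ones.

Several ingredients are borrowed:

- The counter machines are Minsky's [15]. Simulations of machines by low-dimensional maps, and their behavior under perturbation, are studied in [12, 1].
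- The machine reads $\theta$ by first-order sigma–delta quantization [5].
- The linearization uses Shor's lifting [17] and the rotating martingale of Fernholz, Karatzas and Ruf [7]; see also [13, §4.2].
- Lemma 3.1 is in the tradition of [18, 4, 16], and we claim no novelty for it.

The form of statement (i) is reminiscent of Hochman's theorem on effective symbolic systems [9].

**Pros and cons.** The classification is exact, and it applies to the simplest parameter sets allowed in [14], namely polytopes. But it concerns exact membership, and it does not obstruct the approximation schemes of [14, 6]. Our polytopes are not full-dimensional, and we have not estimated their ambient dimension. Noise of dimension at most 3 is left open.

## 2. Notation, definitions and preliminaries

### 2.1. Notation and definitions

Let $\mathbb G_p$ be the set of pairs $(m,\Sigma)$ with $m\in\mathbb R^p$ and $\Sigma$ positive definite, and let $\gamma_p:=\mathcal N(0,I_p)$. For $\mathbf a\in\mathbb G_p$ and $\mathbf b\in\mathbb G_q$, denote by $\mathbf a\oplus\mathbf b\in\mathbb G_{p+q}$ the parameter of $\mu_{\mathbf a}\otimes\mu_{\mathbf b}$. Subsets of $(\mathbb G_1)^p\subset\mathbb G_p$ are called *diagonal*. Parameter sets are always nonempty and compact.

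A semi-algebraic set or a polytope is *rational* if it has a description with rational coefficients. A set $C\subset\mathbb R^r$ is *effectively closed* if its complement is the union of a recursively enumerable (r.e.) family of open boxes with rational vertices.

### 2.2. The family $\mathscr M(\mathbf A)$

**Lemma 2.1.** *Let $\mathcal N(m_0,\Sigma_0)=\int\mu_{\mathbf a}\,d\varphi$ with $\varphi\in\mathscr P(\mathbf A)$. For $\mathbf a=(m,\Sigma)$ put $V:=\Sigma_0-\Sigma$. Then:*

*(i) $V\succeq0$ for $\varphi$-almost every $\mathbf a$.*

*(ii) $\int(m-m_0)(m-m_0)^T\,d\varphi=\int V\,d\varphi$.*

*(iii) For each $\xi\in\mathbb R^p$, some $\mathbf a\in\mathbf A$ satisfies $V\xi=0$ and $\xi^T(m-m_0)\ge0$.*

*Proof.* Comparing moment generating functions gives
$$\int\exp\big(t\,\xi^T(m-m_0)-\tfrac12t^2\,\xi^TV\xi\big)\,d\varphi=1,\qquad t>0.$$
By Fatou's lemma as $t\to\infty$, $\xi^TV\xi\ge0$ almost everywhere. Taking all rational $\xi$ yields (i). Comparing second moments yields (ii).

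For every $t$ the exponent is nonnegative at some point of the compact set $\mathbf A\cap\{V\succeq0\}$. There $0\le\frac t2\xi^TV\xi\le\xi^T(m-m_0)$. A limit point as $t\to\infty$ satisfies (iii). ∎

**Proposition 2.2.** *Fix $\varepsilon\in(0,1)$ and let $\mu$ be a law on $\mathbb R^p$ with a density. If $\mu\in\mathscr M(\mathbf A)$, then $\mathbf X^*_\varepsilon\subset\mathbf X^\mu_\varepsilon$ for every $f$. Otherwise there is a polynomial $f$ with $\mathbf X^*_\varepsilon=\mathbf X$ and $\mathbf X^\mu_\varepsilon=\emptyset$.*

See §7.1 for the proof.

**Proposition 2.3.** *There are no hidden Gaussians in either of the following cases:*

*(a) $\mathbf A$ is convex and diagonal;*

*(b) $\mathbf A=K\times\{\underline\Sigma\preceq\Sigma\preceq\overline\Sigma\}$ with $K$ convex and $\underline\Sigma\succ0$.*

*Proof.* Let $\mathcal N(m_0,\Sigma_0)\in\mathscr M(\mathbf A)$.

(a) Lemma 2.1(iii), applied to the coordinate vectors, shows that $\Sigma_0$ is diagonal. Hence $V\xi=0$ forces $V=0$ whenever $\xi$ has no zero coordinate. So the compact convex set $\{m:(m,\Sigma_0)\in\mathbf A\}$ is nonempty, and its support function is at least $\xi^Tm_0$ for a dense set of $\xi$. It therefore contains $m_0$.

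(b) We have $m_0=\int m\,d\varphi\in K$. Lemma 2.1(i) gives $\Sigma_0\succeq\underline\Sigma$, and Lemma 2.1(iii) gives $\Sigma_0\preceq\overline\Sigma$. ∎

## 3. An infinite-dimensional covering problem

### 3.1. Basic idea

In the mean–variance half-plane $\mathbb G_1$ put
$$o:=(0,1),\qquad\Gamma_0:=(-1,1)\times\{\tfrac12\},\qquad\Gamma:=\Gamma_0\cup\big(\{-1,1\}\times[\tfrac12,1]\big).$$

**Lemma 3.1.** *(i) There is $\beta\in\mathscr P(\Gamma)$ with $\mu_o=\int\mu_b\,d\beta(b)$, whose restriction to $\Gamma_0$ is equivalent to length.*

*(ii) A finite measure $\varphi$ on $\Gamma^4$ is determined by $\int\mu_{\mathbf b}\,d\varphi(\mathbf b)$.*

See §7.2 for the proof.

Thus $\gamma_4$ corresponds to the measure $\beta^{\otimes4}$ on $\Gamma^4$. A Gaussian with three parameters in $\Gamma$ and the fourth equal to $o$ corresponds to a copy of $\beta$ on an axis-parallel "line" of $\Gamma^4$. Writing $\gamma_4$ as a mixture then amounts to a fractional partition of $\Gamma^4$ into lines and points. If the points of a region are forbidden, that region must be covered by lines.

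### 3.2. Recurrences as covering problems

Let $\mathbf Q:=[-1,1]^r$.

**Definition 3.2.** A *system* consists of a space $Z=\mathcal T\times\mathbb R$, with $\mathcal T$ a finite set of tags, and of relatively open rational semi-algebraic sets
$$U\subset\mathbf Q\times Z^3,\qquad S_0,S_1\subset Z^2,\qquad S_0\cap S_1=\emptyset.$$
A *run* for $\theta\in\mathbf Q$ is a sequence $z_0,\dots,z_{2n+1}$ in $Z$ with $(z_0,z_1)\in S_0$, $(z_{2n},z_{2n+1})\in S_1$, and
$$(\theta,z_k,z_{k+1},z_{k+2})\in U,\qquad 0\le k\le2n-1.$$
A *weak run* is defined in the same way with the closure $\overline U$ in place of $U$.

We write $\mathbf B_\theta$ for the fibre of a set $\mathbf B$ over $\theta$.

**Theorem 3.3.** *For every system there is a compact rational semi-algebraic set $\mathbf B\subset\mathbf Q\times(\mathbb G_1)^4$, whose fibres are nonempty and do not contain $(0,I_4)$, such that:*

*(i) if $\theta$ has a run, then $\gamma_4\notin\mathscr M(\mathbf B_\theta)$;*

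*(ii) if $\theta$ has no weak run, then $\gamma_4\in\mathscr M(\mathbf B_\theta)$.*

*Proof.* **Step 1: the lines.** Choose $8|\mathcal T|+1$ open intervals with rational endpoints and pairwise disjoint closures contained in $\Gamma_0$. Call one of them $\Gamma_*$. Use the others to define maps $\iota_k:Z\to\Gamma_0$, $k\in\mathbb Z/8$, each sending each copy of $\mathbb R$ diffeomorphically onto an interval of its own. Affine images of $u\mapsto u/\sqrt{1+u^2}$ do this semi-algebraically.

Index the coordinates of $\Gamma^4$ by $\mathbb Z/4$. A *line* is a set
$$\ell_k(z,z',z''):=\{\mathbf b\in\Gamma^4:\ b_k=\iota_k(z),\ b_{k+1}=\iota_{k+1}(z'),\ b_{k+2}=\iota_{k+2}(z'')\}$$
with $k\in\mathbb Z/8$. Its free coordinate is $b_{k+3}$.

Suppose that two lines with indices $k,k'$ meet. The value of a fixed coordinate reveals which map $\iota_j$ produced it, so:

- If $k'\equiv k\pmod4$, the lines coincide.
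- If $k'\equiv k+2\pmod4$, the coordinates $b_{k+2}$ and $b_k$ give $k'=k+2$ and $k'+2=k$ in $\mathbb Z/8$. This is impossible.
- If $k'\equiv k+1\pmod4$, then $k'=k+1$, and the lines have the form
$$\ell_k(z,z',z''),\qquad\ell_{k+1}(z',z'',z''').\tag{3.1}$$

The remaining case is symmetric to the last one. The lines (3.1) meet in exactly one point $c_k(z,z',z'',z''')$, and $c_k$ is a diffeomorphism of $Z^4$ onto an open subset of $\Gamma_0^4$. No point lies on three lines, since three elements of $\mathbb Z/8$ cannot be pairwise consecutive. A point with a coordinate in $\Gamma_*$ lies on at most one line.

**Step 2: the parameter set.** Let $R\subset\mathbf Q\times\Gamma^4$ be the relatively open set formed by the following points.

- (R1) $(\theta,c_k(z,z',z'',z'''))$, where $k$ is odd and both $(\theta,z,z',z'')$ and $(\theta,z',z'',z''')$ lie in $U$.
- (R2) $(\theta,\mathbf b)$, where $\mathbf b\in\ell_k(z,z',z'')$, $b_{k+3}\in\Gamma_*$, $(\theta,z,z',z'')\in U$, and either $k$ is even with $(z,z')\in S_0$, or $k$ is odd with $(z',z'')\in S_1$.

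Call $\ell_k(z,z',z'')$ *admissible* for $\theta$ if $(\theta,z,z',z'')\in\overline U$. For a line $\ell$, let $\hat\ell\in(\mathbb G_1)^4$ be obtained by putting $o$ in its free coordinate. Define
$$\mathbf B:=\big((\mathbf Q\times\Gamma^4)\setminus R\big)\ \cup\ \overline{\{(\theta,\hat\ell):\ell\text{ is admissible for }\theta\}}.$$
This set is compact, rational and semi-algebraic. Its fibres are nonempty, and each of its points has at most one coordinate equal to $o$. Since $\overline U$ is closed, every point added by the closure has a coordinate at an endpoint of one of our intervals.

**Step 3: the covering problem.** Fix $\theta$. Split a finite positive measure $\varphi$ on $\mathbf B_\theta$ into its part $\varphi_*$ on $\Gamma^4\setminus R_\theta$ and its parts $\varphi_i$ on $\{b_i=o\}$. Regard $\varphi_i$ as a measure on $\Gamma^3$. By Lemma 3.1, $\int\mu_{\mathbf b}\,d\varphi=\gamma_4$ if and only if
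$$\varphi_*+\sum_{i\in\mathbb Z/4}\varphi_i\otimes_i\beta=\beta^{\otimes4},\tag{3.2}$$
where $\otimes_i\beta$ inserts the factor $\beta$ in position $i$.

If (3.2) holds then $\varphi_i\le\beta^{\otimes3}$. So $\varphi_i$ has a density, and gives no mass to the points added by the closure. These densities define Borel weights $g(\ell)\ge0$, vanishing on inadmissible lines, such that
$$\sum_{\ell\ni\mathbf b}g(\ell)\le1\quad\text{on }\Gamma^4,\qquad\sum_{\ell\ni\mathbf b}g(\ell)=1\quad\text{on }R_\theta,\tag{3.3}$$
both $\beta^{\otimes4}$-almost everywhere.

Conversely, such weights define the $\varphi_i$. Then (3.2) defines a positive measure $\varphi_*$ on $\Gamma^4\setminus R_\theta$, and $\varphi$ has total mass 1. Hence $\gamma_4\in\mathscr M(\mathbf B_\theta)$ if and only if (3.3) is solvable.

**Step 4: proof of (i).** Suppose that $\theta$ has a run $z_0,\dots,z_{2n+1}$ and that $g$ solves (3.3). Note that $n\ge1$. The runs of this length form a nonempty open subset of $Z^{2n+2}$. Put $g_k:=g(\ell_k(z_k,z_{k+1},z_{k+2}))$. By Lemma 3.1(i), Step 1 and Fubini's theorem, almost every such run satisfies
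$$g_0=g_{2n-1}=1,\qquad g_k+g_{k+1}\le1\ \ (k\text{ even}),\qquad g_k+g_{k+1}=1\ \ (k\text{ odd}),$$
for $0\le k\le2n-2$. The first condition comes from (R2) and the last from (R1). But $g_0=1$ forces $g_1=0$, then $g_2=1$, and eventually $g_{2n-1}=0$. This is a contradiction.

**Step 5: proof of (ii).** Let $D\subset Z^2$ be the set of final pairs of all sequences $z_0,\dots,z_{2n+1}$, $n\ge0$, that start in $S_0$ and have all their consecutive triples in $(\overline U)_\theta$. It is $\sigma$-compact, hence Borel. It contains $S_0$ and, by hypothesis, is disjoint from $S_1$.

*Select* an admissible line $\ell_k(z,z',z'')$ if $k$ is even and $(z,z')\in D$, or if $k$ is odd and $(z',z'')\notin D$. Consider two admissible lines as in (3.1).

- If $k$ is odd, exactly one is selected, according to whether $(z',z'')\in D$.
- If $k$ is even and the first is selected, then $(z'',z''')\in D$, so the second is not selected.

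Thus the selected lines are pairwise disjoint and cover the points (R1). The lines appearing in (R2) are all selected. The indicator of the selected lines therefore solves (3.3). ∎

### 3.3. Recurrences that recognize a closed set

**Lemma 3.4.** *For every effectively closed $C\subset\mathbf Q$ there is a system such that each $\theta\in\mathbf Q\setminus C$ has a run and no $\theta\in C$ has a weak run.*

The proof is in §7.3. Because $U$ is open, every step of the recurrence makes an error, and the point is to make these errors summable. Combining Lemma 3.4 with Theorem 3.3 gives:

**Theorem 3.5.** *For every effectively closed $C\subset\mathbf Q$ there is a set $\mathbf B$ as in Theorem 3.3 such that, for all $\theta\in\mathbf Q$,*
$$\gamma_4\in\mathscr M(\mathbf B_\theta)\iff\theta\in C.$$

## 4. From semi-algebraic sets to polytopes

By Lemma 2.1, every mixing measure of a Gaussian satisfies a semidefinite inequality almost everywhere and a quadratic identity on average. Neither has to be written into $\mathbf A$. We combine them to force a rank-one condition through linear constraints.

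Let $J:=(I_n\ \ \mathrm iI_n)$, so that $m\mapsto Jm$ identifies $\mathbb R^{2n}$ isometrically with $\mathbb C^n$. For a real symmetric $2n\times2n$ matrix $V$ put $H(V):=JVJ^*$. This matrix is Hermitian and has the same trace as $V$. We use the same notation for every $n$.

**Lemma 4.1.** *For $x\in\mathbb C^n$ with $|x|<1$ there is a probability measure $\psi_x$ on pairs $(m,V)$, weakly continuous in $x$, such that*
$$\gamma_{2n}=\int\mathcal N(m,I-V)\,d\psi_x,$$
*and almost surely $V\succeq0$ and $H(V)=(Jm)(Jm)^*=xx^*$.*

See §7.4 for the proof.

A *quadratic presentation* of a set, in $n$ variables, writes it as $\Lambda(\mathcal W)$, where $\Lambda$ is linear and
$$\mathcal W=\{w\in\mathbb R^n:\ w_1=1,\ w^TQ_lw\ge0,\ l=1,\dots,s\}$$
is compact.

Every compact semi-algebraic set has one. Indeed, by the finiteness theorem [3, Theorem 2.7.2], a closed semi-algebraic set is a finite union $\bigcup_j\bigcap_l\{g_{jl}\ge0\}$. Introduce variables $\sigma_j$ with $\sigma_j^2=\sigma_j$, $\sum_j\sigma_j=1$ and $\sigma_jg_{jl}\ge0$. Then introduce one variable for each monomial up to the largest degree, linked by quadratic equations. All these variables are bounded.

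A rational set has a rational presentation. To see this, apply the finiteness theorem over the real algebraic numbers. Then replace each coefficient by a variable, fixed by its minimal polynomial and a rational isolating interval.

**Theorem 4.2.** *Let $\mathbf A\subset\mathbb G_p$ have a quadratic presentation in $n$ variables. There is a convex polytope $\mathbf P\subset\mathbb G_{p+4n+2}$ such that, for every law $\nu$ on $\mathbb R^p$,*
$$\nu\in\mathscr M(\mathbf A)\iff\nu\otimes\gamma_{4n+2}\in\mathscr M(\mathbf P).$$
*No point of $\mathbf P$ has covariance $I$. If the presentation is rational, so is $\mathbf P$.*

*Proof.* Put $\delta:=1/(4n+4)$ and choose a rational $c>0$ with $c^2(1+|w|^2)\le\delta$ on $\mathcal W$. Since $\mathbb G_p$ is open and convex, there is a rational polytope $\mathbf P_0$ with $\mathbf A\subset\mathbf P_0\subset\mathbb G_p$. Let $\mathbf P$ consist of all points
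$$\mathbf a\oplus(m,I_{2n}-V)\oplus(m',I_{2n+2}-V')$$
that satisfy the following linear conditions.

- (P1) $\mathbf a\in\mathbf P_0$, the entries of $m,m'$ lie in $[-1,1]$, and those of $V,V'$ lie in $[-\delta,\delta]$.
- (P2) The matrix $Y:=c^{-2}H(V)$ is real, $Y_{11}=1$, $\operatorname{tr}(Q_lY)\ge0$ for all $l$, and $\mathbf a=\Lambda(Y\mathbf e_1)$.
- (P3) $H(V')=\begin{pmatrix}c^2&c\,(Jm)^*\\ c\,Jm&H(V)\end{pmatrix}$.

By (P1), $\mathbf P$ is bounded and $\|V\|,\|V'\|\le\frac12$. So $\mathbf P$ is a polytope in $\mathbb G_{p+4n+2}$. By (P2), $V\ne0$ on $\mathbf P$.

Suppose that $\varphi\in\mathscr P(\mathbf P)$ is a mixing measure for $\nu\otimes\gamma_{4n+2}$. Lemma 2.1(i), applied to the third block, gives $V'\succeq0$ almost everywhere. By (P3) and a Schur complement,
$$H(V)-(Jm)(Jm)^*\succeq0\qquad\varphi\text{-a.e.}$$
By Lemma 2.1(ii), applied to the second block, this matrix has integral zero. It therefore vanishes almost everywhere.

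So $Y$ is real, positive semidefinite and of rank one, with $Y_{11}=1$. Hence $Y=ww^T$ with $w=Y\mathbf e_1$. By (P2), $w\in\mathcal W$ and $\mathbf a\in\mathbf A$ almost everywhere. The marginal on the first block now shows that $\nu\in\mathscr M(\mathbf A)$.

Conversely let $\nu\in\mathscr M(\mathbf A)$. As $\Lambda:\mathcal W\to\mathbf A$ is a continuous surjection of compact sets, $\nu=\int\mu_{\Lambda(w)}\,d\lambda(w)$ for some $\lambda\in\mathscr P(\mathcal W)$. Draw successively
$$w\sim\lambda,\qquad(m,V)\sim\psi_{cw},\qquad(m',V')\sim\psi_{x'}\ \text{ with }\ x':=(c,Jm)\in\mathbb C^{n+1},$$
and put $\mathbf a:=\Lambda(w)$. By Lemma 4.1, (P2) and (P3) hold. So does (P1), because $V,V'\succeq0$ and
$$|m|^2=\operatorname{tr}V\le|m'|^2=\operatorname{tr}V'=c^2(1+|w|^2)\le\delta.$$
Integrating first over $(m',V')$, then over $(m,V)$, and then over $w$, we find that the resulting mixture is $\nu\otimes\gamma_{2n}\otimes\gamma_{2n+2}$. ∎

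## 5. The Gaussians in an ambiguity set

### 5.1. Classification

**Theorem 5.1.** *For each $r\ge1$ there is an integer $p(r)$ such that the following are equivalent for $C\subset\mathbb R^r$.*

*(a) $C$ is compact.*

*(b) $C=\Theta_r(\mathbf A)$ for a compact semi-algebraic $\mathbf A\subset\mathbb G_p$ and some $p\ge r$.*

*(c) $C=\Theta_r(\mathbf A)$ for a compact diagonal semi-algebraic $\mathbf A\subset\mathbb G_{r+4}$.*

*(d) $C=\Theta_r(\mathbf A)$ for a convex polytope $\mathbf A\subset\mathbb G_{p(r)}$.*

*They remain equivalent if $C$ is also required to be effectively closed in (a), and $\mathbf A$ to be rational in (b), (c) and (d). In (c) and (d), all the Gaussians $\mathcal N((\theta,0),I)$ with $\theta\in C$ can be made hidden.*

*Proof.* Each of (c) and (d) implies (b).

**(b) implies (a).** Let $\Theta^d$ be the set of $\theta$ such that $\mathcal N((\theta,0),I)$ has the same moments up to order $d$ as some element of $\mathscr M(\mathbf A)$. Equivalently, its moment vector lies in the convex hull of the moment vectors of the $\mu_{\mathbf a}$. These are polynomial in $\mathbf a$. By Carathéodory's theorem, $\Theta^d$ is closed and semi-algebraic. Moreover $\Theta^1$ is bounded.

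If $\theta$ lies in every $\Theta^d$, a weak limit of the corresponding mixing measures matches all moments. Gaussians are moment determinate, so
$$\Theta_r(\mathbf A)=\bigcap_d\Theta^d,\tag{5.1}$$
which is compact. If $\mathbf A$ is rational, Tarski's algorithm decides whether a given rational box is disjoint from $\Theta^d$. Hence $\Theta_r(\mathbf A)$ is effectively closed.

**(a) implies (c) and (d).** Let $O_1,O_2,\dots$ list effectively the rational open boxes of $\mathbb R^r$. Let $E_1,E_2,\dots$ be a standard enumeration of the r.e. sets of positive integers. With $\operatorname{frac}$ the fractional part, put
$$T_j:=\{t>0:\ \tfrac12<\operatorname{frac}(4^{j-1}t)<1\}\ \cup\bigcup_{l:\,j\in E_l}(-2^{-l},-2^{-l-1}),$$
$$\mathcal C:=[-1,1]^{r+1}\setminus\bigcup_j(O_j\times T_j).$$
The set $\mathcal C$ is effectively closed.

Every set $E$ of positive integers equals $\{j:t\in T_j\}$ for some $t\in[-1,1]$. Indeed, take $t=\sum_jt_j4^{-j}$, with $t_j=2$ for $j\in E$ and $t_j=1$ otherwise. If $E=E_l$, one may take instead the rational number $t=-3\cdot2^{-l-2}$. So every compact subset of $\mathbf Q$ is a section $\{\theta:(\theta,t)\in\mathcal C\}$, and $t$ can be taken rational when that subset is effectively closed.

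Apply Theorem 3.5, with $r+1$ in place of $r$, to $\mathcal C$. This gives a set $\mathbf B$ depending only on $r$. Given $C$, choose an integer $L\ge1$ with $C/L\subset\mathbf Q$ and a value $t$ whose section is $C/L$. Put
$$\mathbf A:=\{(L\theta,I_r)\oplus\mathbf b:\ \theta\in\mathbf Q,\ \mathbf b\in\mathbf B_{(\theta,t)}\}.$$
By Lemma 2.1(ii), applied to the first $r$ coordinates, any mixing measure for $\mathcal N(\theta_0,I_r)\otimes\gamma_4$ is carried by $\{L\theta=\theta_0\}$. Hence one exists exactly when $\theta_0/L\in\mathbf Q$ and $\gamma_4\in\mathscr M(\mathbf B_{(\theta_0/L,t)})$, that is, when $\theta_0\in C$. This proves (c).

Now fix a rational quadratic presentation of $\mathbf B$, in $n$ variables. The set $\mathbf A$ is an affine image of a hyperplane section of $\mathbf B$. So it has a presentation in the same $n$ variables, which is rational if $t$ is. Theorem 4.2 gives (d), with $p(r)=r+4n+6$.

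The last assertion holds because no fibre of $\mathbf B$ contains $(0,I_4)$, and no point of the polytope has covariance $I$. ∎

### 5.2. Undecidability

**Corollary 5.2.** *(i) No algorithm decides, given a compact rational diagonal semi-algebraic set $\mathbf A\subset\mathbb G_4$, whether $\gamma_4\in\mathscr M(\mathbf A)$.*

*(ii) For any fixed $\varepsilon\in(0,1)$, no algorithm decides whether two such sets give the same $\mathbf X^*_\varepsilon$ for every polynomial $f$.*

*(iii) There is a single rational polytope $\mathbf P$ for which no algorithm decides, given $j\ge1$, whether $\nu_j:=\mathcal N(\mathbf e_1/j,I)$ lies in $\mathscr M(\mathbf P)$.*

*(iv) For $\nu_j\notin\mathscr M(\mathbf P)$, let $d(j)$ be the least degree of a polynomial $h$ with $\int h\,d\nu_j>\max_{\mathbf a\in\mathbf P}\int h\,d\mu_{\mathbf a}$. Then $d(j)$ is finite, but no computable function of $j$ bounds it.*

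*Proof.* Let $\mathcal H$ be an undecidable r.e. set of positive integers. The set $C:=\{0\}\cup\{1/j:j\notin\mathcal H\}$ is compact and effectively closed.

The fibres $\mathbf B_{1/j}$ from Theorem 3.5 give (i). By Proposition 2.2, comparing $\mathbf A$ with $\mathbf A\cup\{(0,I_4)\}$ gives (ii). Theorem 5.1(d) gives (iii).

By separation in finite dimension, $d(j)$ is the least $d$ with $1/j\notin\Theta^d$. It is finite by (5.1). A computable bound on it, together with Tarski's algorithm, would decide $\mathcal H$. ∎

In particular, it is undecidable whether the unregularized distance studied in [6] is zero, even when the target is Gaussian and the parameter set is a fixed polytope.

## 6. Conclusion

Finitely many linear inequalities on means and covariances can protect a chance-constraint against an arbitrary compact family of shifts of a Gaussian within a given subspace, and against no other shift in that subspace. With rational data, computability is the only further restriction. Convexity and diagonality together exclude hidden Gaussians, whereas each alone allows every such family. It would be interesting to know whether membership is decidable for $p\le3$, or for full-dimensional polytopes.

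## 7. Appendix

### 7.1. Proof of Proposition 2.2

The first assertion holds by definition. For the second, identify laws with their densities.

By Scheffé's lemma, $\mathbf a\mapsto\mu_{\mathbf a}$ is continuous into $L_1(\mathbb R^p)$. Hence $\mathscr M(\mathbf A)$, an affine weakly continuous image of $\mathscr P(\mathbf A)$, is convex and weakly compact. If $\mu\notin\mathscr M(\mathbf A)$, the Hahn–Banach theorem gives a strictly separating $h\in L_\infty$. After multiplying $h$ by a small positive number and adding a constant, we have $0\le h\le1$ and
$$\max_{\mathbf a\in\mathbf A}\int h\,d\mu_{\mathbf a}<\varepsilon<\int h\,d\mu.\tag{7.1}$$

Choose a Borel set $K_j$ that meets each dyadic cube of side $2^{-j}$ in a set whose volume is the integral of $h$ over that cube. Then $1_{K_j}\to h$ weak-star, hence uniformly on norm-compact subsets of $L_1$. So (7.1) holds with $h=1_K$ for some Borel set $K$.

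All the densities in (7.1) are bounded by one integrable function $G$. Choose compact sets $K'\subset K$ and $K''\subset\mathbb R^p\setminus K$ such that the integral of $G$ outside $K'\cup K''$ is smaller than both gaps in (7.1). By the Stone–Weierstrass theorem, some polynomial $f(\omega)$ is negative on $K'$ and positive on $K''$. Then
$$\max_{\mathbf a\in\mathbf A}\mu_{\mathbf a}(f\le0)<\varepsilon<\mu(f\le0),$$
as required. ∎

### 7.2. Proof of Lemma 3.1

(i) Let $W$ be a standard Brownian motion and $\tau:=\min(\frac12,\inf\{t:|W_t|=1\})$. Given the past up to time $\tau$, the law of $W_1$ is $\mathcal N(W_\tau,1-\tau)$. So we may take for $\beta$ the law of $(W_\tau,1-\tau)$. Its density on $\Gamma_0$ is the Dirichlet heat kernel of $(-1,1)$, which is positive.

(ii) The moment generating function of $\mu_{(m,s)}$ at $\xi\in\mathbb R$ is $\chi_\xi(m,s):=e^{\xi m+\xi^2s/2}$. It suffices to show that the $\chi_\xi$ span a dense subspace of $C(\Gamma)$, since their tensor products then span a dense subspace of $C(\Gamma^4)$.

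Let a signed measure $\nu$ on $\Gamma$ annihilate $\chi_\xi$ for all real $\xi$, and hence, by analyticity, for all complex $\xi$. Then it annihilates
$$\sin\big(j\pi(m+1)/2\big)\,e^{-j^2\pi^2s/8},\qquad j\ge1.$$
These functions vanish on the vertical sides. So all sine coefficients of $\nu|_{\Gamma_0}$ vanish, and $\nu|_{\Gamma_0}=0$.

Let $\nu_\pm$ be the restrictions of $\nu$ to the sides $m=\pm1$, and put $F_\pm(t):=\int e^{ts/2}\,d\nu_\pm$. Then $e^\xi F_+(\xi^2)+e^{-\xi}F_-(\xi^2)=0$ for all $\xi$. Using both $\xi$ and $-\xi$ gives $F_\pm=0$ on $(0,\infty)$. Hence $\nu_\pm=0$. ∎

### 7.3. Proof of Lemma 3.4

**Step 1: a language.** Use the alphabet $\{1,\dots,r\}\times\{-1,1\}$. Consider words $w=w_1\cdots w_r$ in which, for some $N\ge1$, each block $w_i$ consists of $N$ letters $(i,\pm1)$. Let $\bar w_i$ be the mean of the signs in $w_i$. Let $\mathcal L$ be the set of such words for which
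$$\prod_i\,[\bar w_i-6/N,\ \bar w_i+6/N]$$
lies in one of the boxes enumerating $\mathbb R^r\setminus C$. This language is r.e.

Given $\theta\in\mathbf Q$, the *balance* of a word is the sum of $\theta_i-\sigma$ over its letters $(i,\sigma)$. We need two facts.

(L1) *If $w\in\mathcal L$ and all its prefixes have balance in $[-3,3]$, then $\theta\notin C$.* Indeed $N|\theta_i-\bar w_i|\le6$ for each $i$.

(L2) *If $\theta\notin C$, some $w\in\mathcal L$ has all prefix balances in $[-1,1]$.* Indeed, if the current balance $y$ is in $[-1,1]$, a suitable sign gives $|y+\theta_i-\sigma|\le1$. The resulting word satisfies $|\theta_i-\bar w_i|\le2/N$, so it lies in $\mathcal L$ for large $N$.

**Step 2: a machine.** A two-counter automaton has a finite set $\mathcal S$ of states and finitely many transitions $e$. Each transition has a source and a target, may test each counter for being zero or positive, and may read one letter. It changes the counters by $\delta_1(e),\delta_2(e)\in\{-1,0,1\}$, and it decrements only a counter that it has tested positive. A word is accepted if some computation from the configuration $(q_{\rm in},0,0)$ to the state $q_{\rm acc}$ reads it.

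Every r.e. language is accepted by such an automaton [15, 8]; see also [10, §7.8]. We may take one for $\mathcal L$ with two further properties.

- (N1) A transition that reads a letter tests that the second counter is zero, and changes neither counter.
- (N2) No computation from $(q_{\rm in},0,0)$ repeats a configuration (state and counters).

To obtain them, add a third counter that is incremented at every move. Then apply Minsky's encoding, storing the three values $a,b,c$ as $2^a3^b5^c$ in the first counter, after an initial transition that sets it to 1. Each old move becomes a transition that chooses this move and reads its letter, if any, followed by a deterministic routine with its own states. The routine performs the divisibility tests, multiplications and divisions. It either blocks or terminates with the second counter at zero. This gives (N1).

A configuration cannot recur within one execution of a routine, since the routine does not loop. It cannot recur in two executions, since their results would coincide although the exponent of 5 has increased. That exponent also distinguishes the configurations between executions. This gives (N2).

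**Step 3: the system.** Put
$$\eta_0:=\frac{10^{-5}}{|\mathcal S|},\qquad\eta(u,v):=\frac{\eta_0}{(1+u^2)(1+v^2)}.$$
Let $\Delta(e,\theta):=(\theta_i-\sigma)/100$ if $e$ reads $(i,\sigma)$, and $\Delta(e,\theta):=\delta_2(e)$ otherwise. The tags are the states, the transitions, and a symbol $*$. The set $U$ consists of points of two types.

(U1) Points $(\theta,(e,u),(q,v),(e',u'))$, where $e$ is a transition or $*$, the transition $e'$ has source $q$, the pair $(u,v)$ passes the tests of $e'$, and
$$|u'-u-\delta_1(e')|<\eta(u,v).$$
In the tests, "zero" means $<\frac12$ and "positive" means $>\frac12$.

(U2) Points $(\theta,(q,v),(e',u'),(q',v'))$, where the transition $e'$ goes from $q$ to $q'$ and
$$|v'-v-\Delta(e',\theta)|<\eta(u',v).$$
If $e'$ reads a letter, we also require $|v'|<1/50$.

Let $S_0$ consist of the pairs $((*,u),(q_{\rm in},v))$ with $|u|,|v|<\eta_0$. Let $S_1$ consist of the pairs $((e,u),(q_{\rm acc},v))$ with $e$ a transition.

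For a computation $e_1,\dots,e_n$, write $(q_j,c_j,c'_j)$ for the configuration after $j$ steps, and $y_j$ for the balance of the word read so far. Put $e_0:=*$.

If $\theta\notin C$, take an accepting computation for the word in (L2). By (N1), the sequence
$$z_{2j}:=(e_j,c_j),\qquad z_{2j+1}:=(q_j,\ c'_j+y_j/100)$$
is a run.

**Step 4: weak runs.** In a weak run the two types of triples alternate, and all the inequalities above hold in non-strict form. Write $z_{2j}=(e_j,u_j)$ and $z_{2j+1}=(q_j,v_j)$. We prove by induction on $j$ that $e_1,\dots,e_j$ is a computation ending in the state $q_j$, that $|y_j|\le3$, and that
$$|u_j-c_j|,\ \ |v_j-c'_j-y_j/100|\ \le\ \epsilon_j:=\eta_0+81\sum_{l<j}\eta(c_l,c'_l).$$
This holds for $j=0$. Assume it for $j$. By (N2) and $\sum_{c\ge0}(1+c^2)^{-1}<3$,
$$\epsilon_{j+1}\le\eta_0\,(1+729\,|\mathcal S|)<1/100.$$
So $u_j$ and $v_j$ are within $1/25$ of the integers $c_j$ and $c'_j$. These integers therefore pass the tests of $e_{j+1}$, and the computation extends.

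Moreover $|u_{j+1}-c_j|\le2$, and $|u-c|\le2$ implies $1+c^2\le9(1+u^2)$. Hence both $\eta(u_j,v_j)$ and $\eta(u_{j+1},v_j)$ are at most $81\,\eta(c_j,c'_j)$. This gives the error bounds for $j+1$.

If $e_{j+1}$ reads no letter, then $y_{j+1}=y_j$. Otherwise $c'_{j+1}=0$ by (N1), so
$$|y_{j+1}|\le100\,(1/50+\epsilon_{j+1})\le3.$$
This completes the induction.

A weak run thus yields an accepted word whose prefix balances all lie in $[-3,3]$. By (L1), $\theta\notin C$. ∎

### 7.4. Proof of Lemma 4.1

We first recall the rotating martingale of [7, 13]. Let $W$ be a standard Brownian motion and put
$$M_t:=\exp\big(\mathrm iW_t+(t-T)/2\big)\in\mathbb C=\mathbb R^2,\qquad0\le t\le T.$$
By Itô's formula [11], $dM_t=\mathrm iM_t\,dW_t$. So $M$ is a bounded martingale with $|M_T|=1$. Its quadratic variation matrix $\Xi_T\succeq0$ has trace $\int_0^T|M_t|^2dt=1-e^{-T}$. The exponential local martingale of $\xi^TM$ is bounded, so
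$$\mathbb E\exp\big(\xi^TM_T-\tfrac12\xi^T\Xi_T\xi\big)=\exp(\xi_1e^{-T/2}).$$
The pairs $(M_T,\Xi_T)$ stay in a compact set. A subsequential limit in law as $T\to\infty$ is a pair $(\zeta,\Xi)$ with $|\zeta|=1$, $\Xi\succeq0$, $\operatorname{tr}\Xi=1$, and
$$\mathbb E\exp\big(\xi^T\zeta-\tfrac12\xi^T\Xi\xi\big)=1,\qquad\xi\in\mathbb R^2.\tag{7.2}$$

Given $x\in\mathbb C^n$, let
$$F:=\begin{pmatrix}\operatorname{Re}x&-\operatorname{Im}x\\ \operatorname{Im}x&\operatorname{Re}x\end{pmatrix}\in\mathbb R^{2n\times2},$$
so that $JF=x\,(1\ \ \mathrm i)$. Let $\psi_x$ be the law of $(m,V):=(F\zeta,F\Xi F^T)$. It is weakly continuous in $x$. We have $V\succeq0$ and
$$Jm=(\zeta_1+\mathrm i\zeta_2)\,x,\qquad H(V)=(\operatorname{tr}\Xi)\,xx^*=xx^*.$$
In particular $\operatorname{tr}V=|x|^2<1$, so $I-V\succ0$. Finally, (7.2) evaluated at $F^T\xi$ shows that $\int\mathcal N(m,I-V)\,d\psi_x$ has moment generating function $e^{|\xi|^2/2}$. ∎
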